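# ON THE CRITICAL WEIGHTS FOR RECURSIVE ESTIMATION OF A MIXING DENSITY

Claude

*Autonomous unpublished manuscript*

SUMMARY. Predictive recursion estimates a mixing density in one pass through the data, using weights of order $n^{-\alpha}$. The standard theory gives weak convergence for $\alpha>1/2$, and so excludes the choice $\alpha=1/2$ recommended by Newton (2002). I locate the critical exponent for consistency of the density estimate in three families of kernels. The setting is $0<\alpha<1$, a correctly specified model on a compact one-dimensional parameter space, and a positive continuous initial guess at finite Kullback–Leibler divergence. Above the critical exponent the estimate converges almost surely in divergence and in $L^1$. Below it the estimate is still weakly consistent, but its $L^1$ error tends to 2, the largest possible value. The exponent is $1/3$ for normal mixtures and $1/2$ for truncated exponential mixtures. For supersmooth convolution on the circle, with a nonuniform mixing density, it takes every value in between. Newton's choice is consistent in all three families.

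*Keywords and phrases.* Predictive recursion, deconvolution, stochastic approximation, phase transition.

## 1. Mixture Models and Mixing Densities

Suppose that $x_1,x_2,\ldots$ are independent with common density
$$c(x)=c(x,f)=\int_\Phi p(x|\phi)f(\phi)\,d\phi ,$$
where the kernel $p$ is known and the mixing density $f$ is to be estimated. Throughout, $\Phi$ is a compact interval or the circle. Three examples will be worked out.

1. *Normal.* $\Phi$ is an interval and $p(\cdot|\phi)$ is the $N(\phi,1)$ density.

2. *Circular.* Both $x$ and $\phi$ lie on the circle, and $p(x|\phi)=p(x-\phi)$. Here $p$ is a positive density with positive Fourier coefficients $\hat p(j)=\exp\{-(a+o(1))|j|^\gamma\}$, where $a>0$ and $\gamma>1$. The wrapped normal has $\gamma=2$. Every $\gamma>1$ occurs, as one sees by taking $a$ large.

3. *Truncated exponential.* $\Phi$ is an interval, $x\in[0,1]$, and $p(x|\phi)=e^{x\phi}/M(\phi)$ with $M(\phi)=(e^\phi-1)/\phi$.

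The attraction of the recursive estimator of Newton and Zhang (1999) and Newton (2002) is that it returns a density, whereas maximum likelihood returns a discrete distribution. Its tuning parameter is a sequence of weights. Newton (2002) found by experiment that weights of order $n^{-1/2}$ do well. He noted that some related algorithms require decay faster than $1/\log n$, and he left the choice open.

Later theory has assumed square-summable weights. Ghosh and Tokdar (2006) treated finite $\Phi$. Tokdar, Martin and Ghosh (2009), Martin and Tokdar (2009) and Dixit and Martin (2023) proved convergence of the fitted marginal density and weak convergence of the mixing distribution; Martin (2018) gives a survey. The $L^1$ theorem of Favaro and Fortini (2024) concerns the estimate after smoothing by a further kernel. These results do not say whether the estimated mixing density itself approaches $f$.

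In this paper I study that question, with emphasis on weights that are not square summable. The answer depends on the kernel, through how well its square can be approximated by linear combinations of the kernel itself. The main theorem is stated in §2, a general criterion is proved in §3, and the examples are settled in §4.

## 2. Predictive Recursion and Its Weights

From an initial density $f_0$, the recursion computes
$$f_i(\phi)=(1-w_i)f_{i-1}(\phi)+w_i\,\frac{p(x_i|\phi)f_{i-1}(\phi)}{c(x_i,f_{i-1})}. \tag{1}$$
Write $\mathrm{KL}(f,g)=\int f\log(f/g)$. The standing assumptions are that $f_0$ is continuous and positive, that $\mathrm{KL}(f,f_0)<\infty$, and that the weights are nonrandom with
$$0<w_n<1,\qquad w_n\asymp n^{-\alpha},\qquad 0<\alpha<1 .$$

THEOREM 1 *In Examples 1, 2 and 3, respectively, put*
$$\alpha^*=\frac13,\qquad \alpha^*=\frac{2^\gamma-1}{2^{\gamma+1}-1},\qquad \alpha^*=\frac12 .$$
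*In Example 2 suppose that $f$ is not uniform. Under the standing assumptions, the following hold almost surely.*

*(a) For every $\alpha$, $f_n\to f$ weakly.*

*(b) If $\alpha>\alpha^*$, then $\mathrm{KL}(f,f_n)\to0$, and hence $\int|f_n-f|\to0$.*

*(c) If $\alpha<\alpha^*$, then $f_n\to0$ in Lebesgue measure, and hence $\int|f_n-f|\to2$.*

*(d) Let $\alpha=\alpha^*$. In Example 3, $\mathrm{KL}(f,f_n)\to0$. In Example 1, if $f>0$ almost everywhere, $f_n$ does not converge to $f$ in $L^1$.*

*(e) In Example 1, if $\alpha>1/3$ and $\log(f/f_0)$ is Hölder smooth of order $\beta>0$, then $\mathrm{KL}(f,f_n)=O\{(\log\log n/\log n)^{2\beta}\}$.*

Three comments may help in reading the theorem.

1. *Choice of weights*: Newton's exponent $1/2$ is the smallest that works in all three examples. For normal mixtures with positive $f$, consistency in $L^1$ holds exactly when $\sum w_n^3<\infty$. The rate in (e) requires no knowledge of $\beta$, and it has the order of the optimal squared-error rate for compactly supported densities (Meister, 2007). For the wrapped normal kernel, $\alpha^*=3/7$.

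2. *Mechanism*: The logarithm of the update (1) has a quadratic term. It pushes $\log f_n$ in a fixed direction by an amount $\sum w_i^2$. The linear term can undo this push only at the frequencies that it resolves in time $\sum w_i$. If the unresolved part grows, the estimate breaks into spikes. Drifts of this kind are known for stochastic gradient methods in overparametrized finite-dimensional models (Blanc *et al.*, 2020). Here the model is identifiable, and the drift competes with ill-posedness.

3. *Scope*: The collapse in (c) is established only at a slow rate, so it need not be visible in moderate samples. I do not settle $\alpha=\alpha^*$ in Example 2. Newton's own binomial and gamma examples are not covered.

## 3. Second Order Sampling Theory

*3.1. A General Criterion.* Let $X$ have density $c$. Identify densities with measures, write $\nu(h)=\int h\,d\nu$, and let $\|\nu\|_1$ be the total variation norm. Define
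$$\ell_x(\phi)=p(x|\phi)/c(x),\qquad \chi(\phi)=E\{\ell_X(\phi)-1\}^2 .$$
The first condition is an envelope bound.

**A1.** The kernel is positive and continuously differentiable in $\phi$, and $R(X)$ has all moments, where $R(x)=\sup_{\phi,\phi'}\{p(x|\phi)+|\partial_\phi p(x|\phi)|\}/p(x|\phi')$.

Let $H=L^2(c)$, with norm $\|\cdot\|$. Let $W$ be the Sobolev space of functions on $\Phi$ with one square-integrable derivative. Scale its Hilbert norm so that $\|h\|_\infty\le\|h\|_W$. Define the bounded operator $K:H\to W$ and its transpose by
$$Kb=E\{b(X)\ell_X\},\qquad K'\nu(x)=\nu(\ell_x).$$
Thus $K1=1$ and $\nu(Kb)=\langle b,K'\nu\rangle$. The part of a function $h$ that is unresolved at time $T$ is measured by the Peetre functional
$$|h|_T^2=\inf_{b\in H}\left\{\|h-Kb\|_W^2+\|b\|^2/T\right\},\qquad |h|_0=\|h\|_W .$$
This is a Hilbert norm, being a quotient norm of $W\oplus H$. As $T$ grows, $|h|_T$ decreases and $\sqrt T|h|_T$ increases. The dual norm is $(\|\nu\|_{W'}^2+T\|K'\nu\|^2)^{1/2}$. In particular, for signed measures $\nu$,
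$$|\nu(h)|\le |h|_T\left(\|\nu\|_1^2+T\|K'\nu\|^2\right)^{1/2}. \tag{2}$$

The remaining conditions involve an index $\kappa\in[0,1/2]$. They are required for every $q\ge1$, as $T$ or $n$ tends to infinity.

**A2.** The range of $K$ is dense in $W$, and $E|\ell_X|_T^q\le T^{-q/2+o(1)}$.

**A3.** $E|\ell_X^2|_T^q\le T^{-q\kappa+o(1)}$.

**A4.** $|\chi|_T\ge T^{-\kappa-o(1)}$.

**A5.** For some smooth positive function $M$ and some $m_n=o(\log n)$, the $W$-distance from $M\ell_X$ to the polynomials of degree at most $m_n$ has $q$th moment $O(n^{-2q})$. On the circle, polynomials are trigonometric.

Condition A2 expresses identifiability and severe ill-posedness. Since $\chi=E\ell_X^2-1$, A3 and A4 together give $|\chi|_T=T^{-\kappa+o(1)}$.

THEOREM 2 *Assume A1–A3 and put $\alpha^*=(1-\kappa)/(2-\kappa)$. Almost surely:*

*(a) $f_n\to f$ weakly;*

*(b) if $\alpha>\alpha^*$, then $\mathrm{KL}(f,f_n)\to0$;*

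*(c) if also A4 and A5 hold, $\kappa<1/2$ and $\alpha<\alpha^*$, then $f_n\to0$ in Lebesgue measure.*

The normal kernel has $\kappa=1/2$, and its collapse needs the finer argument of §4.1.

Some conventions will shorten the proofs. Constants $C<\infty$ and $\zeta>0$ may change from line to line. I write $Y\prec y$, or $Y=O_\prec(y)$, if $(E|Y|^q)^{1/q}\le n^{o(1)}y$ for every $q$, uniformly in any further indices. Such bounds may be added and multiplied, and they survive maxima over polynomially many indices. By Borel–Cantelli, they imply that for each $\epsilon>0$, $|Y|\le n^\epsilon y$ eventually, almost surely. By Burkholder's inequality, Hilbert-valued martingale differences with norms $\prec y_i$ have a sum with norm $\prec(\sum y_i^2)^{1/2}$.

For a given $n$, put
$$S=\sum_{i\le n}w_i,\qquad Q=\sum_{i\le n}w_i^2,\qquad T_s=\sum_{s<i\le n}w_i .$$
Then $T_s\asymp(n-s)w_n$ and $w_n\le CQ/S$.

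I also use the classical inequalities for a polynomial $P$ of degree $m\ge1$ (Borwein and Erdélyi, 1995):
$$\|P'\|_\infty\le Cm^2\|P\|_\infty,\qquad \|P\|_\infty\le Cm\|P\|_{L^2},\qquad \|P\|_\infty\le (C/|A|)^{2m}\sup_A|P|. \tag{3}$$
The last is Remez's inequality, in which $|A|$ is Lebesgue measure. On an interval, its factor may be replaced by $e^{Cm\sqrt\epsilon}$ when $A$ omits a fraction $\epsilon\le1/2$ of the interval. Also, the coefficients of $P$ are at most $C^m\|P\|_\infty$.

*3.2. The Fitted Marginals.* Put
$$c_i=c(\cdot,f_i),\qquad \delta_i=c_i/c-1=K'(f_i-f),\qquad d_i=\delta_i^2/(1+\delta_i),$$
and let $\eta_i=\log(f_i/f_0)$ and $L_i=p(x_i|\cdot)/c_{i-1}(x_i)$. Then
$$\eta_i-\eta_{i-1}=\log\{1+w_i(L_i-1)\}=w_i(L_i-1)+r_i,\qquad r_i=-\tfrac12w_i^2(L_i-1)^2+r_i',$$
which defines $r_i$ and $r_i'$. Because $\sup_i w_i<1$, the remainder after $N-1$ terms of the logarithmic series has $W$-norm at most $C\{w_iR(x_i)\}^N$. These norms are almost surely summable when $N\alpha>1$.

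The conditional mean of $L_i$ given the past is $K(c/c_{i-1})$. Therefore
$$L_i-1=-K\delta_{i-1}+Kd_{i-1}+\xi_i, \tag{4}$$
where $\xi_i$ is a martingale difference. Under A1 and A2, both $|L_i-1|_T$ and $|\xi_i|_T$ are $\prec(1+T)^{-1/2}$ for $T\le n^4$.

The first lemma combines the divergence argument of Ghosh and Tokdar (2006) with the comparison of suffix averages in Shamir and Zhang (2013).

LEMMA 1 *Under A1 and A2, for $0\le s<n$ and $1\le i\le n$,*
$$\frac1{T_s}\sum_{s<j\le n}w_j\|d_{j-1}\|\prec \frac QS+\frac1{\sqrt{n-s}},\qquad \|\delta_{i-1}\|+|\delta_{i-1}(x_i)|\prec i^{-\zeta}.$$
*In particular, $\sum_{j\le n}w_j\|d_{j-1}\|\prec Q$.*

PROOF OF LEMMA 1: If $\|\nu\|_1\le2$, then (2) with $T=n^4$ gives
$$|K'\nu(x)|\le n^2|\ell_x|_{n^4}\left(\|K'\nu\|+2n^{-2}\right). \tag{5}$$
By A2, every $L^q(c)$ norm of $K'\nu$ is at most $n^{o(1)}(\|K'\nu\|+n^{-2})$. Hölder's inequality then gives
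$$\|R\,(K'\nu)^2\|\le n^{o(1)}\left(\|K'\nu\|^2+n^{-4}\right). \tag{6}$$
Let $D_i=\mathrm{KL}(c,c_i)$. Interpolating $L^2$ between $L^1$ and $L^4$, and using Pinsker's inequality, one gets $\|\delta_i\|^2\le n^{o(1)}(D_i+n^{-4})$. Since $d_i\le R\delta_i^2$, the same bound holds for $\|d_i\|$. In view of (5), it suffices to prove
$$A_s:=T_s^{-1}\sum_{s<i\le n}w_iD_{i-1}\prec Q/S+(n-s)^{-1/2},\qquad D_n\prec n^{-\zeta}.$$

Let $g$ be $f$ or $f_s$. For $i>s$, the inequality $u-1\ge\log u$ gives
$$\mathrm{KL}(g,f_i)-\mathrm{KL}(g,f_{i-1})\le-w_i\log\frac{c(x_i,g)}{c_{i-1}(x_i)}+Cw_i^2R(x_i)^2 .$$
The logarithm is bounded in modulus by $\log R(x_i)$. Its conditional mean is $D_{i-1}-\mathrm{KL}\{c,c(\cdot,g)\}$. Sum over $i$, use $\mathrm{KL}(g,f_n)\ge0$, and apply Burkholder's inequality.

The choice $g=f$, $s=0$ yields $A_0\prec Q/S$, and hence $A_s\prec Q/S$ for $s\le n/2$. For $s\ge\lfloor n/2\rfloor$, the choice $g=f_s$ yields $(A_s-D_s)_+\prec w_n+(n-s)^{-1/2}$. For such $s\le n-2$,
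$$A_{s+1}-A_s=\frac{w_{s+1}}{T_{s+1}}(A_s-D_s),\qquad \frac{w_{s+1}}{T_{s+1}}\asymp\frac1{n-s}.$$
Summing these increments proves the bound on $A_s$.

Finally, $|D_i-D_{i-1}|\le\|\eta_i-\eta_{i-1}\|_\infty\prec w_i$. Taking $n-s=\lceil w_n^{-2/3}\rceil$ gives $D_n\prec Q/S+w_n^{1/3}\prec n^{-\zeta}$. □

*3.3. Consistency of the Density.* The divergence $\mathrm{KL}(f,f_i)$ is a poor Lyapunov function when $Q\to\infty$, because each step adds noise of order $w_i^2$. I replace it by a smoothed version. For bounded $\eta$, let $f[\eta]$ be the density proportional to $f_0e^\eta$, and define
$$U_0(\eta)=\mathrm{KL}(f,f[\eta]),\qquad U_T(\eta)=\min_{b\in H}\left\{U_0(\eta+Kb)+\frac{\|b\|^2}{2T}\right\}.$$
The minimum is attained uniquely, since the objective is continuous and strongly convex.

This is a Moreau envelope, a device used for stochastic algorithms by Davis and Drusvyatskiy (2019). It suits the recursion because the term $-K\delta_{i-1}$ in (4) is a gradient step in the variable $b$, as in dual gradient methods for linear inverse problems (Jin, 2022).

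LEMMA 2 *Assume A1. Let $T>0$, let $b$ attain $U_T(\eta)$, and put $\hat f=f[\eta+Kb]$, $\Delta=\hat f-f$ and $g=K'\Delta$. For $h\in W$ and $0\le T'\le T$,*
$$|\Delta(h)|\le\sqrt{2U_T(\eta)}\;|h|_T, \tag{7}$$
$$U_{T'}(\eta+h)\le U_T(\eta)+\Delta(h)+\tfrac12(T-T')\|g\|^2+\tfrac12|h+(T-T')Kg|_{T'}^2, \tag{8}$$
$$\langle g,K'(f[\eta]-f)\rangle\ge\|g\|^2+\|f[\eta]-\hat f\|_1^2/T. \tag{9}$$
*Moreover, for every $T\ge0$, $\sqrt{2U_T}$ is 1-Lipschitz with respect to $|\cdot|_T$.*

PROOF OF LEMMA 2: Stationarity gives $b=-Tg$, so that $U_T(\eta)=\mathrm{KL}(f,\hat f)+T\|g\|^2/2$. Pinsker's inequality and (2) give (7).

By Hoeffding's lemma,
$$U_0(\eta+Kb+u)\le \mathrm{KL}(f,\hat f)+\Delta(u)+\|u\|_\infty^2/2 .$$
In the definition of $U_{T'}(\eta+h)$, try the element $-T'g-v$, with $v=0$ if $T'=0$. Then $u=h+(T-T')Kg-Kv$. The two terms in $\langle g,v\rangle$ cancel, and minimizing over $v$ gives (8).

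The left side of (9) equals $\|g\|^2+(f[\eta]-\hat f)(Kg)$. Up to an additive constant, $TKg=\log(f[\eta]/\hat f)$. The second term is therefore $1/T$ times a symmetrized divergence, and Pinsker's inequality applies.

The Lipschitz property follows from (7) and (8) with $T'=T$. The same argument with $b=0$ covers $T=0$. □

The key step is to let $T$ be the time that remains.

LEMMA 3 *Under A1 and A2,*
$$\sqrt{2\,\mathrm{KL}(f,f_n)}\le\sqrt{2U_S(0)}+\sum_{i\le n}|r_i|_{T_i}+O_\prec\big(Q/\sqrt S\big).$$

PROOF OF LEMMA 3: Put $\sigma^2=Q/S$ and $V_i=\{2U_{T_i}(\eta_i)+\sigma^2\}^{1/2}$. Let $\Delta_i$ and $g_i$ be the objects of Lemma 2 at $(\eta_{i-1},T_{i-1})$. They depend only on $x_1,\ldots,x_{i-1}$, and $\|g_i\|\le C$.

Apply (8) with $h=w_i(L_i-1)$ and $T'=T_i$. By (9), $\Delta_i(K\delta_{i-1})\ge\|g_i\|^2$. So (4) gives
$$U_{T_i}(\eta_{i-1}+h)-U_{T_{i-1}}(\eta_{i-1})\le w_i\Delta_i(Kd_{i-1}+\xi_i)+\tfrac12w_i^2|L_i-1+Kg_i|_{T_i}^2 .$$
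Now use concavity of the square root, then (7), and then the Lipschitz property to add $r_i$:
$$V_i-V_{i-1}\le |r_i|_{T_i}+w_i|Kd_{i-1}|_{T_i}+\frac{w_i\Delta_i(\xi_i)}{V_{i-1}}+\frac{w_i^2}{2\sigma}|L_i-1+Kg_i|_{T_i}^2 .$$

The third terms are martingale differences bounded by $w_i|\xi_i|_{T_i}$. Splitting the sum at $n/2$ shows that
$$\sum_i w_i^2/(1+T_i)\le C(Q/S+w_n\log n)\prec\sigma^2 .$$
Hence the third and fourth terms have sums $\prec\sigma$, and $\sigma\le CQ/\sqrt S$.

The second term is at most $Cw_i\|d_{i-1}\|(1+T_i)^{-1/2}$. By Lemma 1, the indices with $m\le n-i+1<2m$ contribute
$$O_\prec\left\{\sqrt{mw_n}\,\big(Q/S+m^{-1/2}\big)\right\}=O_\prec\big(Q/\sqrt S\big).$$
There are $O(\log n)$ dyadic values of $m$. Since $T_0=S$ and $T_n=0$, summing over $i$ proves the lemma. □

PROOF OF THEOREM 2(a,b): By Lemma 1, $(f_n-f)(Kb)=\langle b,\delta_n\rangle\to0$ for all $b$. The range of $K$ is dense among continuous functions, which proves (a).

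For (b), note that $\alpha>\alpha^*\ge1/3$, so $Q/\sqrt S=O(n^{-\zeta})$. The Donsker–Varadhan formula says that $\inf U_0(h)=0$ over continuous $h$. Density of the range then gives $U_S(0)\to0$.

Density also gives $|h|_T\to0$ for each fixed $h\in W$. Since $\sum\|r_i'\|_W<\infty$ almost surely, dominated convergence shows that $\sum_{i\le n}|r_i'|_{T_i}\to0$. If $\alpha>1/2$, this argument applies to $r_i$ itself. If $\alpha^*<\alpha\le1/2$, then A3 gives
$$\sum_{i\le n}w_i^2|(L_i-1)^2|_{T_i}\prec\sum_{i\le n}w_i^2(1+T_i)^{-\kappa}\le CQS^{-\kappa}. \tag{10}$$
The right side is $n^{1-2\alpha-\kappa(1-\alpha)+o(1)}$, and the exponent is negative. Lemma 3 completes the proof. □

*3.4. Collapse of the Density.* Put
$$\Omega(T)=\sqrt T\,|\chi|_T,\qquad \bar d=\sum_{i\le n}w_id_{i-1}.$$
The next lemma shows that the linear terms cannot cancel the accumulated drift $-Q\chi/2$ when $\Omega$ grows quickly.

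LEMMA 4 *Assume A1–A3 and $\alpha<1/2$. For nonrandom $1\le\tau\le\tau'\le n^4$,*
$$\tfrac12Q\,\Omega(\tau')\le Q\,\Omega(\tau)+\frac S{\sqrt\tau}+3\|\bar d\|+3\sqrt{\tau'}\,\Big|\eta_n-\sum_{i\le n}r_i'\Big|_{\tau'}+O_\prec\big(n^{-\zeta}Q\,\tau'^{\,1/2-\kappa}\big).$$

PROOF OF LEMMA 4: Let $\nu=\sum w_i(f_{i-1}-f)$ and $B=K'\nu$, so that $\|\nu\|_1\le2S$. Summing the increments of $\eta_i$ gives
$$KB+\tfrac12Q\chi=-\Big(\eta_n-\sum r_i'\Big)+K\bar d+Z, \tag{11}$$
where $Z=\sum w_i\xi_i-\frac12\sum w_i^2\{(L_i-1)^2-\chi\}$.

Recall that $L_i=\ell_{x_i}/\{1+\delta_{i-1}(x_i)\}$. By Lemma 1 and A3, replacing $L_i$ by $\ell_{x_i}$ in the second sum costs $O_\prec(\tau'^{-\kappa}\sum w_i^2i^{-\zeta})$ in the norm $|\cdot|_{\tau'}$. Both sums are then martingales, with norms $\prec\sqrt Q\,\tau'^{-\kappa}$. Since $Q\asymp n^{1-2\alpha}$, it follows that $|Z|_{\tau'}\prec n^{-\zeta}Q\tau'^{-\kappa}$.

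By (2),
$$\|B\|^2=\nu(KB)\le|KB|_\tau\big(2S+\sqrt\tau\,\|B\|\big).$$
Solving this quadratic inequality gives
$$\sqrt{\tau'}\,|KB|_{\tau'}\le\|B\|\le2\sqrt\tau\,|KB|_\tau+S/\sqrt\tau .$$
Replace $KB$ by $-Q\chi/2$ at both ends. Because $\sqrt T|\cdot|_T$ increases, the total cost is at most $3\sqrt{\tau'}|KB+Q\chi/2|_{\tau'}$. Now apply (11). □

LEMMA 5 *Assume A1 and A5, and fix an integer $N>1/\alpha$. Almost surely there are polynomials $P_n$ of degree at most $Nm_n$ with $\|M^N\eta_n-P_n\|_W=O(1)$. On this event, if $\|\eta_n\|_W\ge n^\zeta$ eventually, then $f_n\to0$ in Lebesgue measure.*

PROOF OF LEMMA 5: Expand each increment of $\eta_n$ through order $N-1$. The remainders are almost surely summable in $W$. After multiplication by $M^N$, each retained term is a form of degree $N$ in $M\ell_{x_i}$ and $M$, with coefficients $\prec1$. Both $M\ell_{x_i}$ and $M=E(M\ell_X)$ are within $O_\prec(n^{-2})$ of polynomials of degree $m_n$. Substituting these polynomials costs $O_\prec(n^{-1})$ in all, which proves the first claim.

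Suppose that $\|\eta_n\|_W\ge n^\zeta$. The first inequality in (3) gives $\|P_n\|_\infty\ge n^{\zeta/2}$ eventually. On the set $A=\{|\eta_n|\le\log n\}$, one has $|P_n|=O(\log n)$. Since $m_n=o(\log n)$, Remez's inequality forces $|A|\to0$. Outside $A$, either $f_n<f_0/n$ or $f_n>nf_0$, and the latter set has measure $O(1/n)$. □

PROOF OF THEOREM 2(c): In Lemma 4 take $\tau=n^{\alpha/(1-\kappa)}$ and $\tau'=n^\epsilon\tau$. Here $\Omega(T)=T^{1/2-\kappa+o(1)}$, $S/\sqrt\tau\asymp Q\tau^{1/2-\kappa}$ and $\|\bar d\|\prec Q$. Because $\kappa<1/2$, every term on the right except the one containing $\eta_n$ is smaller than the left side by a power of $n$. So, almost surely,
$$\Big\|\eta_n-\sum r_i'\Big\|_W\ge Q\,\tau'^{-\kappa-o(1)}=n^{1-\alpha/\alpha^*-\kappa\epsilon-o(1)} .$$
On the other hand, $\|\sum r_i'\|_W\prec1+n^{1-3\alpha}$. As $\alpha<\alpha^*$ and $\alpha^*>1/3$, this is of smaller order when $\epsilon$ is small. Lemma 5 applies. □

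If $f_n\to0$ in measure, then $\int\min(f_n,f)\to0$ by dominated convergence, and so $\int|f_n-f|\to2$.

## 4. Examples

This section proves Theorem 1. Condition A1 holds in each example, since $R(x)\le Ce^{C|x|}$ in the first and $R$ is bounded in the other two. Put
$$k(T)=\log T/\log\log T .$$
If $m\sim\lambda k(T)$ with $\lambda>0$ fixed, then $m!=T^{\lambda+o(1)}$ and $C^m=T^{o(1)}$.

*4.1. Normal Mixtures.* Translate $\Phi$ so that its midpoint is 0.

LEMMA 6 *For fixed $j$ and $q$ and large $T$, $(E|\ell_X^j|_T^q)^{1/q}\le e^{Ck(T)}/\sqrt T$. Conditions A2, A3 and A5 hold with $\kappa=1/2$, $M=1$ and $m_n=\lceil5k(n)\rceil$. Further,*
$$\Omega(T)=2^{(1/2+o(1))k(T)} .$$

PROOF OF LEMMA 6: The Hermite polynomials satisfy $K\,\mathrm{He}_m=\phi^m$, so the range of $K$ is dense. Also,
$$\|\mathrm{He}_m\|^2\le\sup_{\phi\in\Phi}\sum_l\binom ml^2(m-l)!\,\phi^{2l}\le m!\,e^{C\sqrt m}. \tag{12}$$

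The ratio of $c(x)$ to the standard normal density lies between $e^{\pm C(1+|x|)}$. Hence $\sup_{|z|\le\rho}|\ell_X(z)|^j$, taken over complex $z$, has $L^q$ norm at most $e^{C(1+\rho^2)}$. By Cauchy's estimate, the $m$th Taylor coefficient of $\ell_X^j$ has $L^q$ norm at most $C^{m+1}/\sqrt{m!}$. Truncation at degree $\lceil2k(T)\rceil$, with (12), gives the first claim. Truncation at degree $m_n$ gives A5.

A Gaussian integral shows that $E|\ell_X(z)|^2=\exp\{|z|^2+O(1+|z|)\}$. This quantity bounds $|\chi(z)+1|$, with equality for real $z$. It also bounds $|Kb(z)|^2/\|b\|^2$. Cauchy's estimate now gives, for the Taylor coefficients,
$$a_j:=2^{-j/2}\sqrt{j!}\,|\chi_j|\le Ce^{C\sqrt j},\qquad \sqrt{j!}\,|(Kb)_j|\le Ce^{C\sqrt j}\|b\|. \tag{13}$$
Write $k=k(T)$. Truncating $\chi$ at degree $(1+\epsilon)k$ and using (12) gives $\Omega(T)\le2^{(1+\epsilon)k/2}e^{o(k)}$.

For the lower bound, let $b$ attain $|\chi|_T$. Then $\|b\|\le\Omega$ and $\|\chi-Kb\|_\infty\le\Omega/\sqrt T$, where $\Omega=\Omega(T)\ge\Omega(1)>0$. By (13), the Taylor polynomial of $\chi-Kb$ of degree $\lceil 2k\rceil$ is at most $2\Omega/\sqrt T$ in modulus on $\Phi$. Its coefficients are therefore at most $\Omega T^{-1/2+o(1)}$. Using (13) again,
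$$2^{j/2}a_j\le\Omega\,e^{o(k)}\qquad\text{for } j\le(1-\epsilon)k .$$

Next evaluate $\chi$ at the real point $\sqrt{J/2}$, with $J=(1-2\epsilon)k$. This gives
$$\sum_j a_j\big(e^{-J}J^j/j!\big)^{1/2}\ge e^{-O(\sqrt J)} .$$
By (13) and Poisson tail bounds, the terms with $|j-J|>\epsilon J$ are exponentially small in total. So $a_j\ge e^{-o(k)}$ for some $j$ between $(1-3\epsilon)k$ and $(1-\epsilon)k$. Hence $\Omega\ge2^{(1-3\epsilon)k/2}e^{-o(k)}$. Let $\epsilon\downarrow0$. □

Parts (a) and (b) of Theorem 1 now follow from Theorem 2.

For (e), let $m=\lfloor k(S)/2\rfloor$. By (12), a polynomial $P$ of degree $m$ equals $Kb$ with $\|b\|\le S^{1/4+o(1)}\|P\|_\infty$. Jackson's theorem provides such a polynomial within $O(m^{-\beta})$ of $\log(f/f_0)$ in the uniform norm. Hoeffding's lemma then gives $U_S(0)=O(m^{-2\beta})$.

Fix an integer $N\ge\beta+1$. The $C^N$ norm of $r_i'$ is at most $Cw_i^3e^{C|x_i|}$, which is almost surely summable. Approximating $r_i'$ in $W$ by polynomials of degree $m$ gives $\sum_{i\le n/2}|r_i'|_{T_i}=O(m^{-\beta})$. The indices $i>n/2$ contribute $O_\prec(n^{1-3\alpha})$. The bound (10), which holds for every $\alpha$, shows that the quadratic terms contribute $O_\prec(Q/\sqrt S)$. Lemma 3 now proves (e).

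Since $\Omega(T)=T^{o(1)}$, the bound $\|\bar d\|\prec Q$ is too weak to prove collapse. It can be sharpened.

LEMMA 7 *If $\alpha<1/2$, then $\|\bar d\|\le Q\,e^{o(k(n))}$ almost surely.*

PROOF OF LEMMA 7: Take $T=n^\epsilon$. Let $\hat f_i,\Delta_i,g_i$ be the objects of Lemma 2 at $(\eta_{i-1},T)$, and put $\nu_i=f_{i-1}-\hat f_i$. Sum (8) with $T'=T$, using (4) and (9):
$$\sum w_i\Big(\|g_i\|^2+\frac{\|\nu_i\|_1^2}T\Big)\le \mathrm{KL}(f,f_0)+\sum\Delta_i(w_iKd_{i-1}+w_i\xi_i+r_i)+\sum\big(w_i^2|L_i-1|_T^2+\|r_i\|_W^2\big).$$

By (9) and Lemma 1, $\|g_i\|\le\|\delta_{i-1}\|\prec i^{-\zeta}$. The terms on the right are bounded as follows.

- We have $|\Delta_i(Kd_{i-1})|\le\|g_i\|\|d_{i-1}\|$. Splitting the sum at $i=\sqrt Q$ and using Lemma 1 gives $\sum w_i\|g_i\|\|d_{i-1}\|\prec n^{-\zeta}Q$.
- The martingale $\sum w_i\Delta_i(\xi_i)$ is $O_\prec(\sqrt Q)$.
- Lemma 6 and (2), applied at scale $n^2$, give $\Delta_i(r_i)\prec w_i^2(n^{-1}+i^{-\zeta})+w_i^3$. Also $\|r_i\|_W^2\prec w_i^4$.
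- We have $|L_i-1|_T^2\le\{R(x_i)|\ell_{x_i}|_T+T^{-1/2}\}^2$. These bounds are independent, and their mean is at most $e^{Ck(T)}/T$. Their centered sum, with weights $w_i^2$, is $O_\prec(\sqrt Q)$.

The right side is thus at most $Qe^{Ck(T)}/T+O_\prec(n^{-\zeta}Q)$, where $C$ and $\zeta$ do not depend on $\epsilon$. For $\epsilon<\zeta$, it follows that eventually, almost surely,
$$\sum w_i\big(n^\epsilon\|g_i\|^2+\|\nu_i\|_1^2\big)\le Q\,e^{C\epsilon k(n)} .$$

Finally, $\delta_{i-1}=g_i+K'\nu_i$ and $|K'\nu_i|\le R\|\nu_i\|_1$. By (6),
$$\|d_{i-1}\|\le n^{o(1)}\big(\|g_i\|^2+n^{-4}\big)+C\|\nu_i\|_1^2 .$$
Sum with weights $w_i$, and let $\epsilon\downarrow0$ along a sequence. □

Now let $\alpha\le1/3$, and expand $r_i'$ through order $N-1$, where $N\alpha>1$. By Lemma 6, the terms of orders $3,\ldots,N-1$ have a sum whose $|\cdot|_{\tau'}$ norm is $\prec n^{-\zeta}Q/\sqrt{\tau'}$. The remainders are almost surely summable in $W$. Take $\tau=n^{2\alpha}$, so that $S/\sqrt\tau\asymp Q$. Lemmas 4 and 7 give, almost surely,
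$$\tfrac12\Omega(\tau')\le\Omega(\tau)+e^{o(k(n))}+\frac{3\sqrt{\tau'}}Q\big\{\|\eta_n\|_W+O(1)\big\}. \tag{14}$$

If $\alpha<1/3$, take $\tau'=n^{\epsilon}\tau$ with $0<\epsilon<1-3\alpha$. By Lemma 6, the left side of (14) dominates the first two terms on the right. Thus $\|\eta_n\|_W\ge n^{1-3\alpha-\epsilon}$ eventually, and Lemma 5 proves (c).

For (d), let $\alpha=1/3$ and $f>0$ almost everywhere. Suppose that $f_n\to f$ in $L^1$ along a sample path on which the preceding bounds hold. For every $\epsilon>0$, $\eta_n$ is then eventually bounded outside a set of measure $\epsilon$. Lemma 5, the second form of Remez's inequality and the first inequality in (3) give $\|\eta_n\|_W\le e^{o(k(n))}$.

Here $Q\asymp\sqrt\tau$. With $\tau'=2^{k(\tau)/2}\tau$, Lemma 6 and (14) yield $\Omega(\tau')\le3\Omega(\tau)$ for all large $n$. Since $\Omega(T)$ increases and $\Omega(T)/\sqrt T$ decreases,
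$$\Omega\big(2^{k(T)/2}T\big)\le4\,\Omega(T)\qquad\text{for all large real } T .$$
Iterating $O(\log\log T)$ times gives $\Omega(T^2)\le(\log T)^C\Omega(T)$. This contradicts Lemma 6, and proves (d) for Example 1.

*4.2. Convolution on the Circle.* I verify A2–A5 with $\kappa=2^{-\gamma}$. The density $c$ is bounded above and below, and $K$ is a Fourier multiplier without zeros. So the range of $K$ is dense, and
$$|h|_T^2\asymp\sum_j|\hat h(j)|^2\min\left\{1+j^2,\ \frac1{T\hat p(j)^2}\right\}. \tag{15}$$
The Fourier coefficients of $\ell_x$ have modulus of order $\hat p(j)$. By convexity of $|j|^\gamma$, those of $\ell_x^2$ have modulus of order
$$v(j)=\sum_l\hat p(l)\hat p(j-l)=\exp\{-(2\kappa a+o(1))|j|^\gamma\}.$$
Define $J$ by $2aJ^\gamma=\log T$. Splitting (15) at $|j|=J$ gives A2 and A3, uniformly in $x$. Condition A5 holds with $M=1$ and $m_n=\lceil C(\log n)^{1/\gamma}\rceil$.

For $j\ne0$, $|\hat\chi(j)|\asymp v(j)|\widehat{(1/c)}(j)|$. The function $c$ extends to an entire function of finite order. If it had no zero, Hadamard's theorem would make it the exponential of a polynomial. Periodicity would then make $c$ constant and $f$ uniform, which is excluded.

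So $1/c$ has poles. Moving the contour past the nearest ones gives, as $j\to+\infty$,
$$\widehat{(1/c)}(j)=j^{s}e^{-yj}\Big\{\sum_{l=1}^N b_le^{-\mathrm i\theta_lj}+o(1)\Big\},$$
with $y>0$, $s\ge0$, $b_l\neq0$ and distinct angles $\theta_l$. By invertibility of the Vandermonde matrix, the sum is bounded away from zero at one of any $N$ consecutive integers.

Some $j\in[J,J+N]$ therefore has $|\widehat{(1/c)}(j)|\ge e^{-CJ}=T^{-o(1)}$. This single term of (15) gives A4. Theorem 2 now applies, and $(1-\kappa)/(2-\kappa)=(2^\gamma-1)/(2^{\gamma+1}-1)$.

*4.3. Truncated Exponential Mixtures.* Here $\kappa=0$. Condition A5 holds with the normalizing function $M$ and $m_n=\lceil3k(n)\rceil$, because $M\ell_x=e^{x\phi}/c(x)$.

Let $\nu\in W'$ have norm at most one in the dual of $|\cdot|_T$. The function
$$c(x)K'\nu(x)=\sum_j\nu(\phi^j/M)\,x^j/j!$$
has $L^2[0,1]$ norm at most $C/\sqrt T$. For large $T$, it is within $1/T$ of its Taylor polynomial of degree $m=\lceil\log T\rceil$. By (3), that polynomial is bounded by $Cm/\sqrt T$, and its $j$th derivative by $(Cm^2)^{j+1}/\sqrt T$. By duality,
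$$\sup_x|\ell_x|_T\le C\log T/\sqrt T,\qquad \max_{j\le\sqrt{\log T}}|\phi^j/M|_T\le T^{-1/2+o(1)} .$$
The second bound puts every $\phi^j/M$ in the closure of the range of $K$. Thus A2 holds.

The functions $M\ell_x^2$ are analytic and uniformly bounded on a complex neighborhood of $\Phi$. They are therefore approximable in $W$ by polynomials at a geometric rate. Using degree $\lfloor\sqrt{\log T}\rfloor$ gives
$$\sup_x|\ell_x^2|_T\le C\exp\big\{-\zeta\sqrt{\log(1+T)}\big\}. \tag{16}$$
This contains A3, and it also settles $\alpha=1/2$. In that case $T_i\ge\zeta n^{1/4}$ for $i\le n-n^{3/4}$, so the left side of (10) is at most
$$C e^{-\zeta\sqrt{\log n}}\log n+Cn^{-1/4}\longrightarrow0 .$$
The rest of the proof of Theorem 2(b) is unchanged, and this proves (d) for Example 3.

It remains to check A4. One has $\chi+1=G/M^2$, where $G(z)=\int_0^1e^{2xz}c(x)^{-1}dx$. The zeros of $M$ are the points $2\pi\mathrm i j$ with $j\ne0$. If $G$ vanished at all of them, then $1/c(x)+1/c(x+\frac12)$ would be constant on $[0,\frac12]$. By analytic continuation, the positive function $c(x)=\int e^{x\phi}f(\phi)M(\phi)^{-1}d\phi$ would have period one on the real line. This is impossible, because it is strictly convex. Fix, then, $z_0$ with $M(z_0)=0\ne G(z_0)$.

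Let $b$ attain $|\chi|_T$, so that $\|b\|\le C\sqrt T$, and consider
$$F(z)=G(z)-M(z)^2-M(z)\int_0^1b(x)e^{xz}\,dx .$$
This entire function equals $M^2(\chi-Kb)$ on $\Phi$, and $F(z_0)=G(z_0)$. Its $j$th Taylor coefficient is at most $\sqrt T\,C^{j+1}/j!$. On a fixed disc containing $\Phi$ and $z_0$, it is therefore within $T^{-1/2+o(1)}$ of a polynomial of degree $m=\lceil k(T)\rceil$. Bounding that polynomial at $z_0$ by its values on $\Phi$ gives
$$0<|G(z_0)|\le C^m\left\{|\chi|_T+T^{-1/2+o(1)}\right\}.$$
Since $C^m=T^{o(1)}$, A4 follows. Theorem 2 applies with $\alpha^*=1/2$, and the proof of Theorem 1 is complete. □
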